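# The Communication Cost of an Unknown Index: A Phase Transition in Distributed Single-Index Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits each of $m$ machines must send, with unlimited interaction, to estimate a single-index regression function at the univariate minimax rate, uniformly over all directions and all links in a Hölder ball. The design and errors are standard normal, and the dimension $p\ge2$ and smoothness $\alpha\ge1$ are fixed and known. Each machine holds $n=N/m$ observations, the machines share a random seed, and no minimum signal strength is assumed. Rates and costs are stated up to factors $N^{o(1)}$.

Put $k=N^{1/(2\alpha+1)}$. For $m\le\sqrt k$ the cost is $k$ bits per machine, as if the index were known. For every $p\ge3$ it jumps by a power of $N$ when $m$ exceeds $\sqrt k$ by a small power. For $p\ge16\alpha+13$ and $m$ polynomially larger than $\sqrt k$, the cost is
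$$\max\{\min(n,k),\ nk^{-p/(2p-1)}\}.$$
Three rounds achieve it, by pooling the raw observations that fall in small random windows. For smaller $p$, our bounds above the threshold match in an explicit range and otherwise differ by a factor of at most $\sqrt k$.

**Keywords:** Single-index model, Distributed estimation, Communication complexity, Interactive protocols, Minimax rate

**Mathematics Subject Classification (2020):** 62G08, 62C20, 68Q11

## 1 Introduction

When a sample is spread over many machines, one wants the accuracy of the pooled data without the cost of pooling them. We study this problem for $N$ independent observations from the single-index model
$$Y=g(X)+\varepsilon,\qquad g(x)=f(b^\top x),\qquad X\in\mathbb R^p,\quad |b|=1, \tag{1}$$
divided equally among $m$ machines. If the link $f$ has smoothness $\alpha$ and $b$ is known, the optimal squared error is $k/N$, where $k=N^{1/(2\alpha+1)}$. Stone (1982) asked whether this rate survives when $b$ is unknown. Gaïffas and Lecué (2007) showed that it does for pooled data.

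Distributed estimators of $b$ were given by Jiang and Peng (2023) and Li and Yang (2025). Our starting point is the paper *Optimal Distributed Nonparametric Regression with a Single Index* (henceforth ODNR). It aggregates local dimension reduction estimates, broadcasts the direction, and states the univariate rate for the link using only short messages. Its analysis concerns a fixed link and relies on every machine estimating $b$ at the rate $n^{-1/2}$. A minimax guarantee must also cover links that are too weak for one machine to see but too strong to ignore.

The cost of minimax estimation is well understood when there is no index to find (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020; Cai and Wei, 2022). Up to logarithms it is $\min(n,k)$ bits per machine (Yuan, Guo and Huang, 2025). Since the index has only $p$ coordinates, one might expect interaction to make it free.

We show that this is false in general. Assume normal design and errors and known $\alpha\ge1$. For $p\ge16\alpha+13$, the number of bits per machine needed for the minimax rate is, up to factors $N^{o(1)}$,
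$$\begin{cases}k,& m\le\sqrt k,\\[2pt] \max\{\min(n,k),\ nk^{-p/(2p-1)}\},& m\ge k^{1/2+\eta}\text{ for a fixed }\eta>0.\end{cases}$$
For example, take $\alpha=2$ and $p=45$. With $N^{0.09}$ machines, each sends $N^{0.2}$ bits. With $N^{0.11}$ machines, each must send about $N^{0.79}$ bits, however many rounds are used. A polynomial jump occurs at the same place in every dimension $p\ge3$.

The main difficulty is the lower bound. Standard interactive bounds for hidden structure compare each alternative separately with a null model (Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018). Such an argument cannot go beyond about $n/k$ bits, because $N/k$ observations distinguish any one of our alternatives from zero. We must show that a much longer transcript, which is informative about the link once the direction is given, still fails to detect the signal. We do this by revealing part of the noise after the protocol ends. This makes each machine's log-likelihood nearly linear, and the dominant remaining term is an energy of the design points.

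Section 2 defines protocols and a Fourier representation. Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Write $L=\log N$, and let $\tilde O$ hide powers of $L$. Constants may depend on $p$ and $\alpha$, and integer parts are omitted. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For a regression function, $\|g\|^2=\mathbb Eg(X)^2$. For a matrix, $\|\cdot\|$ is the operator norm. The Frobenius norm of a matrix or tensor is $\|\cdot\|_F$.

### 2.1 Interactive Protocols

In a *blackboard protocol*, machines write bits on a board that all can read. The board and a shared random seed determine who writes next and when to stop. Each bit may also depend on the writer's data. The protocol has *budget* $B\ge1$ if no machine writes more than $B$ bits. The estimator $\hat g$ is a function of the board and the seed.

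This includes server-based schemes with any number of rounds and free broadcasts. For a class $\mathcal G$, define
$$R(B)=\inf_{\text{budget }B}\ \sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|^2 .$$

### 2.2 A Fourier Representation

We work under the assumptions of Section 4.1. Let $\varphi$ be the $N(0,I_p)$ density and $F$ the unitary Fourier transform of $g\sqrt\varphi$, so that $\|g\|=\|F\|_{L^2}$. Fourier transforms were used for dimension reduction by Zhu and Zeng (2006).

Call $\|F\|_T^2=\int_T|F|^2$ the *energy* of a set $T$. The transform $F(\omega)$ is a function of $b^\top\omega$ times $\exp\{-\mathrm{dist}(\omega,\mathbb Rb)^2\}$. The energy outside the $L$-neighbourhood of the line $\mathbb Rb$ is therefore negligible. Differences of $g\sqrt\varphi$ of order $\lceil\alpha\rceil$ and step $v$ have $L^2$ norm $O(|v|^\alpha)$. Averaging Plancherel's identity over $|v|\le1/k$ gives
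$$\|F\|^2_{\{|\omega|>k\}}\le Ck^{-2\alpha}=Ck/N. \tag{2}$$

One observation provides the statistic
$$\Phi(\omega)=(2\pi)^{-p/2}\,Y\varphi(X)^{-1/2}e^{-i\omega^\top X}\mathbf 1\{|X|\le L\}.$$
Its mean differs negligibly from $F$ in $L^2$. Since $\mathbb E[Y^2\mid X]\le2$,
$$\mathbb E|\langle\Phi,\phi\rangle|^2\le2\|\phi\|_{L^2}^2,\qquad \mathbb E\|\Phi\|_T^2\le CL^p\,\mathrm{vol}(T). \tag{3}$$

## 3 Distributed Estimation

### 3.1 Testing Candidate Directions

For $r=1,2,4,\dots$ with $r\le k$, consider the *shell* $\{r\le|\omega|<2r\}$ and a maximal $1/r$-separated set of unit vectors $e$. The *tube* of $e$ is the part of the shell within distance $2L$ of $\mathbb Re$. There are $O(k^{p-1})$ tubes in all, each of volume $\tilde O(k)$.

Put $\theta=L^Ak/N$ for a large constant $A$. We use two tests to flag tubes of energy at least $\theta$. Both are familiar from distributed signal detection (Szabó, Vuursteen and van Zanten, 2023). Each takes a majority of $L^2$ votes computed from disjoint data.

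**Quadratic test.** Each of $J$ machines computes $\mathrm{Re}\langle\bar\Phi,\bar\Phi'\rangle_T$ from two averages of $M$ observations each. The vote is positive if the mean of these $J$ numbers exceeds $\theta/2$.

**Linear test.** The seed provides a fresh complex Gaussian white noise on $T$. Every machine integrates its local average of $\Phi$ against it. The vote is positive if the mean of these integrals has squared modulus above $\theta/100$.

### 3.2 Localized Pooling

Testing every tube is expensive when $p$ is large. We can first make a shortlist from a few raw observations. Put
$$\rho=k^{-1/(2p-1)},\qquad\text{so that}\qquad k\rho^p=\sqrt{k\rho}=\rho^{1-p}\le\sqrt k. \tag{4}$$

For each integer $s\ge0$ with $2^s\le N/k$, divide the observations into $2^s$ nearly equal blocks. Give each block an independent centre $z$, uniform on $\{|z|\le L\}$. Each machine posts those of its observations that lie within $\rho L$ of their block's centre. Repeat this $L^3$ times with new centres.

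For each block, the server can now compute averages of
$$\Phi_z=\Phi\,\chi_z(X)\mathbf 1\{|X-z|\le\rho L\},\qquad \chi_z(x)=e^{-|x-z|^2/(4\rho^2)}.$$
For each $r\ge L^2/\rho$ and each $e$ in a $1/(r\rho)$-net of the sphere, it applies the quadratic test to $\Phi_z$ on
$$\{r/2\le|\omega|\le3r,\ \mathrm{dist}(\omega,\mathbb Re)\le2L/\rho\}.$$
Here $J=1$, and $\theta$ is replaced by $\theta_s=2^s\rho^pL^{-p-1}\theta$.

If any direction is flagged for the shell $r$, the server picks one such $e$ and shortlists the tubes of directions $e'$ with $\sin\angle(e,e')\le7L/(r\rho)$. For $r<L^2/\rho$ it shortlists all tubes. The shortlist has $\tilde O(\rho^{1-p})$ members.

### 3.3 Algorithm and Communication Cost

Define
$$B_0=\min(n,k),\qquad B_1=k^{p-2}\min(m,k),\qquad B_2=n\rho^p=nk^{-p/(2p-1)}.$$
These are the costs of fitting the link, testing all tubes, and localized pooling.

**Algorithm 1.** If $n\le k$, all data are posted and the server runs the steps below with $m=1$. Otherwise each machine splits its data in half.

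1. **Search**, using the first halves.
   - If $m\le\sqrt k$, machine 1 runs the quadratic test on all tubes by itself. It posts at most one flagged tube per shell.
   - If $m>\sqrt k$ and $B_1\le B_2$, all tubes are tested. For $m\le k$, use the quadratic test with $J=\lceil m^2/k\rceil$ machines per tube, assigned cyclically. For $m>k$, use the linear test.
   - Otherwise, use localized pooling and run the linear test on the shortlist.
2. **Selection.** In each shell with a flagged tube, take one and enlarge its radius to $7L$. Let $\hat T$ be the union of these tubes and the unit ball.
3. **Estimation.** Each machine posts an approximation, on $\hat T$, of its second-half average of $\Phi$. The server averages these, extends by zero, inverts the transform, takes the real part and divides by $\sqrt\varphi$.

There are at most three rounds. We will show that the budget is $\tilde O(\bar B)$, where
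$$\bar B=\begin{cases}B_0,&m\le\sqrt k,\\ \max\{B_0,\min(B_1,B_2)\},&m>\sqrt k.\end{cases}$$

## 4 Theoretical Properties

### 4.1 Regularity Conditions

**Assumption 4.1 (Sampling).** $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ are independent, $p\ge2$ is fixed, and every machine holds $n=N/m$ observations.

**Assumption 4.2 (Smoothness).** The number $\alpha\ge1$ is fixed and known, and $\ell=\lceil\alpha\rceil-1$. The class $\mathcal G$ consists of all $f(b^\top x)$ such that $|b|=1$, $\max_{0\le i\le\ell}\|f^{(i)}\|_\infty\le1$, and $|f^{(\ell)}(u)-f^{(\ell)}(v)|\le|u-v|^{\alpha-\ell}$ on $\mathbb R$.

### 4.2 Attaining the Univariate Rate

**Theorem 4.1 (Upper bound).** *Under Assumptions 4.1 and 4.2, for every $1\le m\le N$, Algorithm 1 has budget $\tilde O(\bar B)$ and satisfies*
$$\sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|^2=\tilde O(k/N).$$

### 4.3 Lower Bounds for Interactive Protocols

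**Theorem 4.2 (Every dimension).** *Under Assumptions 4.1 and 4.2, for every $\eta>0$ there is $\delta>0$ such that, for all large $N$,*
$$R(B)\ge k^{\delta}\,k/N \tag{5}$$
*in each of the following cases:*

*(i) $B\le k^{-\eta}B_0$;*

*(ii) $m\ge k^{1/2+\eta}$ and $B\le k^{-\eta}\min(B_1,n/k)$.*

**Theorem 4.3 (Optimality of localized pooling).** *Suppose in addition that $p\ge16\alpha+13$. For every $\eta>0$ there is $\delta>0$ such that, for all large $N$, (5) holds whenever $m\ge k^{1/2+\eta}$ and $B\le k^{-\eta}B_2$.*

Call $\bar B$ *sharp* if, for every $\eta>0$, a budget of at most $k^{-\eta}\bar B$ forces (5) for some $\delta>0$. Comparing the three theorems gives the following.

**Corollary 4.4 (Phase transition).** *Under Assumptions 4.1 and 4.2, let $m=N^\mu$ for a fixed $\mu\in[0,1]$ with $\mu\ne1/(4\alpha+2)$.*

*(a) If $p\ge16\alpha+13$, then $\bar B$ is sharp.*

*(b) For any $p$, $\bar B$ is sharp if $m\le\sqrt k$, if $B_1\le n/k$, or if $\min(B_1,B_2)\le B_0$. The last condition always holds for $p=2$. In the remaining cases the bounds differ by at most $\sqrt k\,N^{o(1)}$.*

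*(c) For $p\ge3$, a budget $\tilde O(k)$ suffices when $\mu<1/(4\alpha+2)$. As $\mu$ decreases to $1/(4\alpha+2)$, the exponent of $k$ in the bound of Theorem 4.2(ii) tends to $\min(p-\frac32,\,2\alpha-\frac12)\ge\frac32$.*

**Remark 4.1 (Origin of the exponents).** Detecting a signal of squared norm $k/N$ spread over $d$ coefficients takes about $\sqrt d\,N/k$ observations. With $d=k$, one machine has enough exactly when $m\lesssim\sqrt k$. In a window of radius $\rho$ the link has only $k\rho$ coefficients, but only $N\rho^p$ observations are available. Equation (4) defines the smallest window that contains enough.

**Remark 4.2 (Comparison with ODNR).** Let $p\ge3$ and $k^{1/2+\eta}\le m\le N/k^{2+\eta}$. By Theorem 4.2(ii), no method that sends a direction and $\tilde O(k)$ coefficients per machine, each with $\tilde O(1)$ bits, is minimax over $\mathcal G$. This holds for every choice of dimension reduction, cross-fitting and tuning. It does not contradict guarantees for a fixed link, because the hard links depend on $N$.

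**Remark 4.3 (Other related work).** Part (i) of Theorem 4.2 is the familiar bound for a known index and is included for completeness. For $m\ge k$, the term $B_1$ parallels the cost of block-sparse mean estimation in Acharya et al. (2022). The local detection boundary $m=\sqrt k$ also limits adaptation to smoothness (Szabó and van Zanten, 2022). To our knowledge, the jump caused by an unknown index and the matching bounds for $B_2$ are new.

## 5 Conclusions

Under Gaussian design, an unknown index costs essentially no communication while one machine can detect every relevant link. Beyond that point, when $p\ge16\alpha+13$, no protocol improves polynomially on pooling selected raw observations and then fitting the link.

**Limitations and future directions.** Outside the cases of Corollary 4.4(b), we have not determined the exact cost for $3\le p<16\alpha+13$. We also leave open the logarithmic factors and the critical window $m=k^{1/2+o(1)}$. Unknown designs, unknown smoothness, unequal local samples and computational cost are not treated.

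## References

Acharya, J., Canonne, C. L., Sun, Z. and Tyagi, H. (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Cai, T. T. and Wei, H. (2022). Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. *Ann. Statist.* 50.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Gaïffas, S. and Lecué, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. *Electron. J. Stat.* 1.

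Girish, U., Sinha, M., Tal, A. and Wu, K. (2023). Fourier growth of communication protocols for XOR functions. *FOCS*.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Jiang, R. and Peng, Y. (2023). A short note on fitting a single-index model with massive data. *Stat. Theory Relat. Fields* 7.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Li, N. and Yang, J. (2025). A fast divide-and-conquer strategy for single-index model with massive data. *Comput. Statist.* 40.

ODNR. *Optimal Distributed Nonparametric Regression with a Single Index: Sufficient Dimension Reduction and Cross-Fitted Adaptive Kernel Smoothing*. Manuscript.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

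Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Szabó, B. and van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *Ann. Statist.* 48.

Szabó, B. and van Zanten, H. (2022). Distributed function estimation: adaptation using minimal communication. arXiv:2003.12838.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Yuan, D., Guo, T. and Huang, Z. (2025). Distributed nonparametric estimation: from sparse to dense samples per terminal. arXiv:2501.07879.

Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. *ICML*.

Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *J. Amer. Statist. Assoc.* 101.

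## A Technical Proofs

### A.1 Proof of Theorem 4.1

**Step 1: The tests.** Suppose the first bound in (3) holds and $\mathbb E\|\Phi\|_T^2\le d$, where $d\ge1$. The quadratic statistic has mean $\|\mathbb E\Phi\|_T^2$ and variance at most
$$J^{-1}\big(4\|\mathbb E\Phi\|_T^2/M+2d/M^2\big).$$
If $\theta\ge C\sqrt d/(M\sqrt J)$, Chebyshev's inequality makes a vote correct with probability at least $0.9$, both when the energy is negligible and when it is at least $\theta$. For tubes, $d=\tilde O(k)$ and $M\asymp n/L^2$. The condition therefore holds for large $A$ whenever $J\ge m^2/k$.

Given the data, the linear statistic is complex normal with variance $\|\bar\Phi\|_T^2$, where $\bar\Phi$ averages order $N/L^2$ observations. Since $\mathbb E\|\bar\Phi-\mathbb E\Phi\|_T^2=\tilde O(k/N)$, its vote is also correct with probability at least $0.9$ for large $A$.

Each majority is thus correct w.o.p. We take a union bound over all the polynomially many possible tests, including those that are not run. Reusing data between stages is then harmless.

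**Step 2: The shortlist.** Let a shell with $r\ge L^2/\rho$ have energy at least $2\theta$. Let $F_z$ be the transform of $g\sqrt\varphi\chi_z$. The product $\sqrt\varphi\chi_z$ is an isotropic Gaussian of width comparable to $\rho$. Hence $F_z$ has negligible energy outside the $L/\rho$-neighbourhood of $\mathbb Rb$.

Let $\mathcal E(z)$ be its energy in $\mathcal A=\{r/2\le|\omega|\le3r\}$. Plancherel's identity in $z$ gives
$$\int\mathcal E(z)\,dz=\int|F(v)|^2\int_{\mathcal A}|\hat\chi_0(\omega-v)|^2\,d\omega\,dv\ge c\rho^p\theta .$$
Centres with $|z|>L$ contribute negligibly. For a uniform centre and large $N$, it follows that
$$8\theta_0\le\mathbb E\,\mathcal E(z)\le2\theta_0+\sum_{s\ge0}4\theta_s\,\mathbb P\{\mathcal E(z)\ge2\theta_s\}.$$
Since $\mathcal E\le C\rho^p$, only terms with $2^s\le N/k$ occur. For one of them, the probability is at least $c2^{-s}/L$. So w.o.p. one of the $2^sL^3$ centres at that level has $\mathcal E(z)\ge2\theta_s$.

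Step 1 applies to $\Phi_z$ with $d=\tilde O(\rho^p\cdot k\rho^{1-p})=\tilde O(k\rho)$ and $M\asymp N2^{-s}/L^2$. By (4), $\theta_s\ge C\sqrt d/M$ for large $A$. Some direction is therefore flagged, and every flagged $e$ satisfies $\sin\angle(e,b)\le6L/(r\rho)$. The shortlist consequently contains the tube whose direction is nearest to $b$.

**Step 3: The risk.** That tube holds all but a negligible part of its shell's energy. Thus, in each branch of the algorithm, every shell of energy at least $2\theta$ has a flagged tube w.o.p.

A flagged tube meets the $L$-neighbourhood of $\mathbb Rb$, so its direction satisfies $\sin\angle(e,b)\le3L/r$. After enlargement it contains all of that neighbourhood within the shell. By (2), the energy outside $\hat T$ is $O(L\theta)$ w.o.p., and it is always at most 1. The second halves are independent of $\hat T$, so (3) bounds the variance by $\tilde O(k/N)$.

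**Step 4: The budget.** On $\{|x|\le L\}$ we have $\varphi^{-1/2}\le Ce^{L^2/4}$. Clipping posted numbers at $e^{L^3}$ and rounding them to accuracy $e^{-L^3}$ therefore has negligible effect.

On a unit cube of frequencies, an average of $\Phi$ is negligibly far from its Taylor polynomial of degree $L^3$. Since $\tilde O(k)$ cubes cover $\hat T$, estimation costs $\tilde O(k)$ bits. Posting all data when $n\le k$ costs $\tilde O(n)$.

Testing all tubes costs $\tilde O(k^{p-1}J/m)$ for $\sqrt k<m\le k$ and $\tilde O(k^{p-1})$ for $m>k$. Both are $\tilde O(B_1)$.

Given the centres, in each repetition of localized pooling the observations are posted independently, each with probability at most $C(\rho L)^p$. A machine thus posts $\tilde O(1+B_2)$ observations w.o.p., and we stop it if it exceeds this allowance. Testing the shortlist costs $\tilde O(\sqrt k)$. ∎

### A.2 Proof of Theorem 4.2

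Take $\delta$ small in terms of $\eta,p,\alpha$, and put
$$\kappa=k^{1-\delta},\qquad\tau=\kappa^{-\alpha}L^{-2}.$$
Write $x\lessapprox y$ if $x\le k^{C\delta}y$ for large $N$, where $C$ depends only on $p$ and $\alpha$. Then $\tau^2\lessapprox k/N$ and $k^{1+\delta}/N=o(\tau^2)$. It suffices to prove $R(B)\ge c\tau^2$.

The subscripts $j,j'$ refer to machines and $i,l$ to observations. Machine $j$ holds the indices $S_j$ and the response vector $Y_j$. The transcript is $\Pi$.

**Step 1: Rectangles, and part (i).** Fix the seed and the design. The responses producing a given transcript form a product set $R_1\times\dots\times R_m$. When the other machines' responses are fixed, at most $2^B$ transcripts occur as $Y_j$ varies.

For a standard normal vector $Z$ and an event $E$, Jensen's inequality gives $|\mathbb E[Z\mid E]|^2\le2\log\{1/\mathbb P(E)\}$. If $E$ is the cell containing $Z$ in a partition with at most $2^B$ cells, it follows that
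$$\mathbb E\,|\mathbb E[Z\mid E]|^2\le2B,\qquad|\mathbb E[Z\mid E]|^2\le2B+2L^2\ \text{ w.o.p.} \tag{6}$$

For (i), we use the Fisher information method of Barnes, Han and Özgür (2020). Let $g(x)=\tau\sum_{a=0}^{\kappa-1}\vartheta_a\phi(\kappa x_1-a)$, where $\phi$ is a smooth bump on $(0,1)$ and $\vartheta\in[-1,1]^\kappa$. Machine $j$ has mean vector $A_j\vartheta$. Counting design points in the supports gives $\|A_j\|^2\lessapprox\tau^2(1+n/k)$ w.o.p.

The score of the transcript is $\sum_jA_j^\top\mathbb E[\varepsilon_j\mid\Pi]$. Its summands are orthogonal, because the $\varepsilon_j$ are independent both unconditionally and given $\Pi$. By (6), the Fisher information $\mathcal J$ satisfies
$$\operatorname{tr}\mathcal J\lessapprox mB\tau^2(1+n/k)\lessapprox k^{1-\eta}.$$
The van Trees inequality with a smooth product prior gives $\mathbb E|\hat\vartheta-\vartheta|^2\ge\kappa^2/(\mathbb E\operatorname{tr}\mathcal J+C\kappa)\ge c\kappa$. Projecting $\hat g$ onto the bumps proves (i).

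**Step 2: A prior on directions and links.** Let $\Xi$ be a centred stationary Gaussian process with covariance
$$\mathsf c(v)=10\int_1^{1.1}\cos(sv)\,ds,\qquad|\mathsf c(v)|\le\min(1,20/|v|).$$
Independently, let $\beta$ have a fixed $C^\infty$ density supported in $\{1\le|\beta|\le2\}$. Put $g(x)=\tau\,\Xi(\kappa\beta^\top x)$.

Given the design and the seed, let $P_0$, $P_g$ and $P_\beta$ be the laws of $\Pi$ under the zero function, under a fixed $g$, and under this prior with $\beta$ fixed. It suffices to prove
$$\mathrm{TV}(P_0,\mathbb E_\beta P_\beta)\to0, \tag{7}$$
uniformly over seeds and over a set of designs of probability tending to one.

To see this, multiply the link by a smooth cutoff equal to 1 on $[-L,L]$ and 0 outside $[-2L,2L]$. With probability tending to one, $\Xi$ and its first $\lceil\alpha\rceil$ derivatives are bounded by $L$ on the relevant interval, so the modified function lies in $\mathcal G$. It agrees with $g$ at all design points w.o.p., and differs from $g$ by $o_P(\tau)$ in norm.

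Also $\mathbb E\|g\|^2=\tau^2$ and $\mathbb E\|g\|^4\le3\tau^4$. The Paley–Zygmund inequality gives $\mathbb P(\|g\|^2\ge\tau^2/2)\ge1/12$. Suppose the maximal risk were at most $\tau^2/1000$. The event $\|\hat g\|\ge\tau/4$ would then have probability at most $0.016$ under zero, and at least $1/12-0.016-o(1)$ under the prior. This contradicts (7).

**Step 3: Geometry of the design.** Given $\beta$, the vector of values of $g$ is $N(0,K)$, where
$$K_{il}=\tau^2\mathsf c\big(\kappa\beta^\top(X_i-X_l)\big).$$
Let $K_j$ be the diagonal block of machine $j$. A superscript $\circ$ sets the diagonal of a matrix to zero. Put
$$\Gamma_{il}=\mathbb E_\beta K_{il}^2,\qquad\Lambda=\tau^2(1+n/k^p)+\tau^4n^2/k^p .$$
In case (ii) we have $n\ge k$, since $B\ge1$.

**Lemma A.1.** *Let $n\ge k$. With probability tending to one, the design has the following properties.*

*(a) All $|X_i|\le L$. Every ball of radius $r$ contains at most $CNr^p+L^2$ points, and at most $Cnr^p+L^2$ points of any one machine.*

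*(b) For all $\beta$ and $j$, $\|K\|\lessapprox1$ and $\|K_j\|\lessapprox1/m$. Also $\Gamma_{il}\lessapprox\tau^4/(1+k|X_i-X_l|)$.*

*(c) For all $j$ and all matrices $U$, $\|\mathbb E_\beta K_j\|\lessapprox\Lambda$ and $\mathbb E_\beta\langle U,K_j^\circ\rangle^2\lessapprox\Lambda\|U\|_F^2$.*

*(d) Let $p\ge16\alpha+13$, and let $\mathsf S$ be a diagonal matrix of independent random signs. Replacing $K$ by $\mathsf SK\mathsf S$ changes the expectation of each monomial of degree at most four in its entries by a uniformly negligible amount.*

*Proof.* Balls and slabs form Vapnik–Chervonenkis classes. So w.o.p. each contains at most twice its expected number of points plus $L^2$, both overall and on each machine. This gives (a). Summing the bound on $|\mathsf c|$ over slabs of width $1/\kappa$ bounds the absolute row sums of $K$ and $K_j$. Moreover $\beta^\top z/|z|$ has a bounded density, so
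$$\mathbb E_\beta|\mathsf c(\kappa\beta^\top z)|\lessapprox(1+k|z|)^{-1}\qquad(|z|\le2L).$$
This proves (b).

Next, $\mathbb E_\beta\prod_a\mathsf c(\kappa\beta^\top z_a)$ is an average of the characteristic function of $\beta$ at points $\kappa\sum_as_az_a$. It is therefore negligible unless
$$\Big|\sum_as_az_a\Big|\le r_0:=k^{2\delta-1}\quad\text{for some }|s_a|\in[1,1.1]. \tag{8}$$
With one factor, (8) and (a) give the first bound in (c).

For the second bound, consider the Gram matrix of the off-diagonal entries of $K_j$ as functions of $\beta$. Fix the row of a pair with difference $z$. Its entries are $\lessapprox\tau^4/(1+k|z|)$. By (8), an entry is negligible unless the other pair's difference lies within $r_0$ of the segment $[-2z,2z]$. This set has volume $v\lessapprox(1+k|z|)/k^p$.

Condition on the fixed pair and expose the other points in order. The number of such differences that a new point forms with earlier points has conditional mean at most $Cnv$. By a binomial bound, it is at most $C(L^2+nv)$ w.o.p. Chernoff's bound for adapted sums makes the total $\lessapprox1+n^2v$ w.o.p. Each absolute row sum is thus $\lessapprox\tau^4(1+n^2/k^p)$, which proves (c).

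For (d), a monomial in which every index occurs an even number of times is unaffected by the signs. Any other monomial has mean zero after the signs are applied. In such a monomial, some $X_i$ occurs in exactly one or three off-diagonal factors, so its coefficient in (8) has modulus at least $0.9$.

For fixed $s$, the sum in (8) then has norm at most $2r_0$ with probability $\lessapprox k^{-p}$. Take a union bound over a grid of $\lessapprox k^4$ values of $s$ and over $O(N^8)$ monomials. The probability that (8) holds for any of them is $\lessapprox k^{16\alpha+12-p}\le k^{-1}$. ∎

Fix such a design and assume $m\ge k^{1/2+\eta}$. Then
$$\|K_j\|_F^2\le\|K_j\|\,n\tau^2\lessapprox k/m^2\le k^{-2\eta}. \tag{9}$$

**Step 4: Absorbing the signal in the noise.**

**Lemma A.2.** *Let $\xi\sim N(0,I_n)$ and $\Delta\sim N(a,K_j)$ be independent, where $|a|^2\lessapprox k^{-\eta}$. Let $0\le s\le3$. Let $M(y)$ be positive semidefinite, with norm bounded by a fixed polynomial in $N$ and $|y|$. Up to a negligible term,*
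$$\mathbb E\,\Delta^\top M(\xi+s\Delta)\Delta\le C\,\mathbb E\operatorname{tr}\big[M(\xi)\{\tau^4\xi\xi^\top+aa^\top+\Sigma_\beta(\xi)\}\big],$$
*where $\Sigma_\beta(\xi)=K_j+K_j^\circ\xi\xi^\top K_j^\circ$. Moreover, $\|\mathbb E_\beta\Sigma_\beta(\xi)\|\lessapprox\Lambda$ w.o.p.*

*Proof.* Given $y=\xi+s\Delta$, the vector $\Delta$ has covariance at most $K_j$ and mean
$$a+s\tau^2y+sK_j^\circ y-K_j^{1/2}e,\qquad e=s^2K_j^{1/2}(I+s^2K_j)^{-1}(sK_jy+a).$$
By (9), w.o.p. $|e|\le1$ and the density of $y$ relative to $N(0,I)$ is at most 2. Since $K_j^{1/2}ee^\top K_j^{1/2}\preceq K_j$ when $|e|\le1$, the first claim follows.

For the second, define $A_l$ to map $x\in\mathbb R^n$ to the function $\beta\mapsto(K_j^\circ x)_l$. These maps have their ranges in a common subspace of $L^2(\beta)$ of dimension at most $n^2$, and
$$\big\|\mathbb E_\beta K_j^\circ\xi\xi^\top K_j^\circ\big\|=\Big\|\sum_l\xi_lA_l\Big\|^2 .$$
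By Tropp (2015, Theorem 4.1.1), a $d_1\times d_2$ Gaussian series has norm above $x$ with probability at most $(d_1+d_2)e^{-x^2/(2v)}$, where $v=\max(\|\sum A_l^*A_l\|,\|\sum A_lA_l^*\|)$. Here these two norms are $\|\mathbb E_\beta(K_j^\circ)^2\|$ and $\sup_{\|U\|_F=1}\mathbb E_\beta\langle U,K_j^\circ\rangle^2$. Both are $\lessapprox\Lambda$ by Lemma A.1(b, c). Take $x=L\sqrt v$. ∎

**Step 5: Part (ii).** Let $P_{g,j}$ be the transcript law when only machine $j$ receives the signal. For a blackboard protocol with independent inputs, the squared Hellinger distance satisfies
$$d_H^2(P_0,P_g)\le C\sum_jd_H^2(P_0,P_{g,j})$$
with an absolute constant $C$ (Jayram, 2009; Braverman et al., 2016).

Fix the other machines' responses, and write the noise of machine $j$ as $(\xi+Z)/\sqrt2$ with independent standard normal vectors. Let $\mathcal J(x)$ be the Fisher information of the transcript in the location model $Y_j=x+Z/\sqrt2$. Then $\mathcal J\preceq2I$, and $\operatorname{tr}\mathcal J\le4B$ by (6).

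Conditioning on $\xi$, integrating along a segment and applying Lemma A.2 with $a=0$ gives
$$\mathbb E\,d_H^2(P_0,P_{g,j})\le\int_0^1\mathbb E\,g_j^\top\mathcal J(\xi/\sqrt2+sg_j)\,g_j\,ds\lessapprox n\tau^4+B\Lambda .$$
The sum over machines is
$$\lessapprox k^2/N+B\big(k/n+k^{1-p}+k^{2-p}/m\big)\le k^{-1}+3k^{-\eta}.$$
By convexity, this proves (7). ∎

### A.3 Proof of Theorem 4.3

We keep the prior and the design of Section A.2 and prove (7). If $B_2<k$, then $B_2\le B_0$ and Theorem 4.2(i) applies. So assume $n\rho^p\ge k$. Put
$$\mathcal I=mB\tau^2,\qquad\zeta=\rho^{p-1},\qquad\lambda=\sqrt n\,\tau^2 .$$
The hypotheses, (4) and $N\ge k^3$ give
$$\mathcal I\zeta\lessapprox k^{-\eta},\qquad\mathcal I\lessapprox k^{1/2-\eta},\qquad\lambda\lessapprox k^{-3/4},\qquad m\sqrt B\,\lambda\lessapprox k^{3/4-\eta/2}. \tag{10}$$
In all expectations below, the data are generated under $g=0$, independently of the prior.

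**Step 1: Revealing part of the noise.** This step uses the Föllmer process (see Lehec, 2013), which is closely related to stochastic localization (Eldan, 2013). Girish et al. (2023) regularize Gaussian protocols by a different kind of extra disclosure.

Write the noise as $h+\sqrt{1-t}\,Z$, with $h\sim N(0,tI)$ and $Z\sim N(0,I)$ independent and $t\in[1/3,2/3]$. We observe $O=(\Pi,h)$. For the rectangle of $\Pi$, define
$$\psi_j(x)=\log\mathbb P(x+\sqrt{1-t}\,Z_j\in R_j),\qquad u_j=\nabla\psi_j(h_j),\qquad H_j=\nabla^2\psi_j(h_j).$$
Differentiation gives $\nabla^2\psi_j\succeq-3I$ everywhere, and
$$u_j=\frac{\mathbb E[Z_j\mid O]}{\sqrt{1-t}},\qquad H_j+u_ju_j^\top=\frac{\mathbb E[Z_jZ_j^\top-I\mid O]}{1-t}. \tag{11}$$
The $Z_j$ are independent given $O$, so $\mathbb E\,u_ju_{j'}^\top=0$ for $j\ne j'$. Stack the $u_j$ into $u\in\mathbb R^N$. By (6) and (11),
$$\mathbb E|u_j|^2\le6B,\qquad\text{and w.o.p. }\ |u_j|^2\lessapprox B,\quad\|u\|_\infty\le L. \tag{12}$$

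The function $\psi_j$ and its first two derivatives at $x$ are bounded by a polynomial in $|x|$, $N$ and $\log\{1/\mathbb P(Y_j\in R_j)\}$. The last variable has moments polynomial in $N$ by the counting argument for (6). We may therefore discard events of negligible probability, and we omit negligible terms.

Realize $h$ as a Brownian motion at time $t$ whose value at time 1 is $Y$. Given $\Pi$, the process $h_j$ has drift $u_j$. By Itô's formula, $u_j$ is a martingale with diffusion matrix $H_j$. Thus $\int_{1/3}^{2/3}\mathbb E\|H_j\|_F^2\,dt\le6B$, and we can fix $t$ with
$$\sum_j\mathbb E\|H_j\|_F^2\le18mB. \tag{13}$$

Finally, write $h=tY+\nu\xi$, where $\nu=\sqrt{t(1-t)}$. The vector $\xi$ is standard normal and independent of $Y$, and hence of $\Pi$.

**Step 2: A variational bound.** Define
$$D_j(x)=\psi_j(h_j+x)-\psi_j(h_j)-u_j^\top x,\qquad q_j(x)=\nabla\psi_j(x)^\top K_j\nabla\psi_j(x).$$
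Given $\beta$, the likelihood ratio of $O$ is $\mathbb E_{g\sim N(0,K)}\exp\{u^\top g+\sum_jD_j(g_j)\}$. Apply Jensen's inequality under $N(Ku,K)$, whose divergence from $N(0,K)$ is $u^\top Ku/2$. The log-likelihood ratio is then at least
$$\tfrac12u^\top Ku+\sum_j\mathbb E_gD_j\big(g_j+(Ku)_j\big).$$

Let $u_{-j}$ be $u$ with block $j$ set to zero, and put
$$a_j=(Ku_{-j})_j,\qquad w_j=K_ju_j,\qquad\Delta_j=g_j+a_j .$$
Data processing and the orthogonality of the $u_j$ give
$$\mathbb E_\beta\mathrm{KL}(P_0\|P_\beta)\le-\sum_j\mathbb E\big[D_j(\Delta_j+w_j)+\tfrac12q_j(h_j)\big]. \tag{14}$$

Let $G_j=\{u_{-j}^\top Ku_{-j}\le\sqrt k\}$ and $u_j'=\nabla\psi_j(h_j+\Delta_j)$. Use $\nabla^2\psi_j\succeq-3I$ to expand about $h_j+\Delta_j$ on $G_j$, and about $h_j$ on its complement. This yields
$$\begin{aligned}D_j(\Delta_j+w_j)\ge{}&\mathbf 1_{G_j}D_j(\Delta_j)+\tfrac12\mathbf 1_{G_j}\{q_j(h_j+\Delta_j)-q_j(h_j)\}\\&-\tfrac12\mathbf 1_{G_j}|K_j^{1/2}(u_j'-u_j)|^2-3|w_j|^2-3\cdot\mathbf 1_{G_j^c}|\Delta_j|^2 .\end{aligned} \tag{15}$$
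We will show that the first term cancels $q_j(h_j)/2$ in (14) up to a small error, and that the other terms are small.

**Step 3: Moments of the shift.** Condition on $Y$ and $\xi_{-j}$, with (12) holding for the other machines. Then $(\beta,\Delta_j,G_j)$ is independent of $\xi_j$.

In the following sums, treat distances below $\rho$ by dyadic annuli, Lemma A.1(a) and $\|u\|_\infty\le L$. Treat larger distances by (12) and $B\le n\rho^p$. For $i\in S_j$, this gives w.o.p.
$$V_i:=\sum_{l\notin S_j}\Gamma_{il}u_l^2\lessapprox\tau^4\Big(1+\frac{N\rho^{p-1}}k+\frac{mB}{k\rho}\Big)\lessapprox\tau^2\zeta,\qquad\sum_{l\in S_j}\Gamma_{il}u_l^2\lessapprox\frac{\tau^2\zeta}m. \tag{16}$$
For every $\beta$, we also have $\sum_lK_{il}^2u_l^2\le L^2\|K\|\tau^2\lessapprox\tau^2$.

By Lemma A.1(d), moments of degree at most four can be computed with independent signs attached to the observations. Hence the first and third moments of $\Delta_j$ are negligible, and
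$$\mathbb E_\beta\,a_ja_j^\top=\operatorname{diag}(V_i). \tag{17}$$
By Khintchine's inequality, each coordinate of $\Delta_j$ has fourth moment $\lessapprox\tau^4$. Only paired indices contribute to its fourth moment tensor. So an independent copy $\Delta_j'$, drawn with its own $\beta'$, satisfies
$$\mathbb E\langle\Delta_j,\Delta_j'\rangle^4=\|\mathbb E\Delta_j^{\otimes4}\|_F^2\lessapprox n^2\tau^8=\lambda^4. \tag{18}$$

The diagonal part of $u_{-j}^\top Ku_{-j}$ is $\lessapprox\mathcal I$, and hence is below $\sqrt k/2$. Bonami's inequality for the signs gives, with sums outside $S_j$,
$$\mathbb E_\beta(u_{-j}^\top K^\circ u_{-j})^4\le C\,\mathbb E_\beta\Big(\sum_{i\ne l}u_i^2u_l^2K_{il}^2\Big)^2\lessapprox\mathcal I\cdot\mathcal I\zeta .$$
Here the inner sum is always $\lessapprox\mathcal I$, and its mean is $\lessapprox\mathcal I\zeta$ by the bounds in (16). By (10) and Markov's inequality,
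$$\mathbb P_\beta(G_j^c)\lessapprox k^{-3/2}. \tag{19}$$
On $G_j$, the Cauchy–Schwarz inequality gives $|a_j|^2\le\|K_j\|\,u_{-j}^\top Ku_{-j}\lessapprox k^{-\eta}$.

Put $\mathsf m_r=\mathbb E[\mathbf 1_{G_j}\Delta_j^{\otimes r}]$ and $\mathsf b_r=\mathbb E[\mathbf 1_{G_j^c}\Delta_j^{\otimes r}]$. For $r\le3$, Hölder's inequality for two independent copies and (18) give
$$\|\mathsf m_r\|_F\lessapprox\lambda^{r/2},\qquad\|\mathsf b_r\|_F\lessapprox\mathbb P_\beta(G_j^c)^{1-r/4}\lambda^{r/2}.$$

Given $\beta,\beta'\in G_j$, the variable $U=\langle\Delta_j,\Delta_j'\rangle$ is a Gaussian polynomial of degree two. By (9) and the bound on $a_j$, $\|U\|_2=o(1)$. Hypercontractivity gives $\|U\|_r\le r\|U\|_2$, so $\sum_{r\ge4}\mathbb E|U|^r/(r!\,\nu^{2r})\le C\,\mathbb EU^4$.

Also $\mathsf m_r=-\mathsf b_r$ for $r=1,3$. Combining these facts with (10), (18) and (19),
$$\|\mathsf b_2\|_F^2+\sum_{r\ge3}\frac{\|\mathsf m_r\|_F^2}{r!\,\nu^{2r}}\lessapprox k^{-3/2}\lambda^2,\qquad\sum_{r\ge1}\frac{\|\mathsf m_r\|_F^2}{r!\,\nu^{2r}}\lessapprox k^{-3/2}. \tag{20}$$

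**Step 4: The first term of (15).** Keep the same conditioning, and put $T_r=\mathbb E_{\xi_j}\nabla^r\psi_j(h_j)$. The Hermite expansion in $\xi_j$ and the Gaussian Poincaré inequality give
$$\mathbb E_{\xi_j}D_j(x)=\sum_{r\ge2}\frac{\langle T_r,x^{\otimes r}\rangle}{r!},\qquad\sum_{r\ge1}\frac{\nu^{2r}\|T_r\|_F^2}{r!}\le\nu^2\,\mathbb E_{\xi_j}|u_j|^2 .$$
Apply Cauchy–Schwarz with (20), and then remove the conditioning. By (10),
$$\sum_j\Big|\mathbb E\,\mathbf 1_{G_j}D_j(\Delta_j)-\tfrac12\mathbb E\,\Delta_j^\top H_j\Delta_j\Big|\lessapprox m\sqrt B\,k^{-3/4}\lambda\lessapprox k^{-\eta/2}.$$

By (11), $\mathbb E\operatorname{tr}(K_jH_j)=-\mathbb Eq_j(h_j)$. Together with (17), this gives
$$\sum_j\mathbb E\,\Delta_j^\top H_j\Delta_j=-\sum_j\mathbb Eq_j(h_j)-\mathbb E\sum_iV_iu_i^2+\frac1{1-t}\,\mathbb E\sum_iV_i(Z_i^2-1).$$
The middle sum is $\lessapprox\mathcal I\zeta\lessapprox k^{-\eta}$ by (16). This is the term that determines $B_2$.

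The last sum equals $\sum_lu_l^2\sum_i\Gamma_{il}(Z_i^2-1)$, where $i$ ranges outside the machine holding $l$. The coefficients $\Gamma_{il}$ are deterministic, and Lemma A.1(a, b) gives $\sum_i\Gamma_{il}^2\lessapprox\tau^8N/k^2$. By Bernstein's inequality, all inner sums have modulus $\lessapprox\tau^2/\sqrt N$ w.o.p. The total therefore has modulus $\lessapprox\mathcal I/\sqrt N$. We conclude that
$$\sum_j\mathbb E\big[\mathbf 1_{G_j}D_j(\Delta_j)+\tfrac12q_j(h_j)\big]=o(1). \tag{21}$$

**Step 5: The second term of (15).** Let $Q_\beta$ be the density of $N(a_j/\nu,\ I+K_j/\nu^2)$ relative to $N(0,I)$. A change of variable in $\xi_j$ shows that twice the expectation of this term is
$$\mathbb E\big[\mathbf 1_{G_j}\big(\tau^2|u_j|^2+u_j^\top K_j^\circ u_j\big)\{Q_\beta(\xi_j)-1\}\big].$$

The factor $|u_j|^2$ does not depend on $\beta$. The squared $L^2(\xi_j)$ norm of $\mathbb E_\beta\mathbf 1_{G_j}(Q_\beta-1)$ is the second series in (20). The first part therefore contributes $\lessapprox\mathcal Ik^{-3/4}$ over all machines.

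On $G_j$ we have $\|Q_\beta\|_2\le2$, by (9) and the bound on $a_j$. Lemma A.1(d) and (16) give $\mathbb E(u_j^\top K_j^\circ u_j)^2\lessapprox B\tau^2\zeta/m$. By Cauchy–Schwarz, the second part contributes
$$\lessapprox m\sqrt{B\tau^2\zeta/m}=\sqrt{\mathcal I\zeta}.$$
Both contributions tend to zero by (10).

**Step 6: The remaining terms.** We have $u_j'-u_j=\int_0^1\nabla^2\psi_j(h_j+s\Delta_j)\Delta_j\,ds$. On $G_j$, apply Lemma A.2 conditionally with $M=(\nabla^2\psi_j)K_j(\nabla^2\psi_j)$. This gives
$$\begin{aligned}\mathbb E\,\mathbf 1_{G_j}|K_j^{1/2}(u_j'-u_j)|^2\lessapprox{}&\tau^4\,\mathbb E\,\xi_j^\top H_j(\mathbb E_\beta K_j)H_j\xi_j\\&+m^{-1}\mathbb E\operatorname{tr}\big[H_j^2\,\mathbb E_\beta\{a_ja_j^\top+\Sigma_\beta(\xi_j)\}\big].\end{aligned}$$
Here $\Lambda\lessapprox\tau^2$, because $n^2\le k^p$. By Lemmas A.1(c) and A.2 and by (16) and (17), the right side is $\lessapprox(n\tau^6+\tau^2/m)\,\mathbb E\|H_j\|_F^2$. By (13) and (10), its sum over machines is $\lessapprox\mathcal I(\lambda^2+1/m)$, which tends to zero.

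Next,
$$\sum_j\mathbb E|w_j|^2\lessapprox m^{-1}\sum_j\mathbb Eq_j(h_j)\lessapprox\mathcal I/m\lessapprox k^{-2\eta}.$$

Finally, (11) gives $u_{-j}^\top Ku_{-j}\le3\,\mathbb E[Z_{-j}^\top KZ_{-j}\mid O,\beta]\lessapprox N\tau^2\lessapprox k$ w.o.p. Hence $|\Delta_j|^2\lessapprox k/m$ w.o.p. By (19),
$$\sum_j\mathbb E\,\mathbf 1_{G_j^c}|\Delta_j|^2\lessapprox k^{-1/2}.$$

Every error above is at most $k^{C\delta}$ times a negative power of $k$ that does not depend on $\delta$. For small $\delta$, substituting (21) and Steps 5 and 6 into (14) and (15) gives $\mathbb E_\beta\mathrm{KL}(P_0\|P_\beta)\to0$. Convexity and Pinsker's inequality prove (7), and the theorem follows. ∎
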